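# How many states does the local approach to LPV modeling need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local approach builds a linear parameter-varying (LPV) model by interpolating the matrices of time-invariant models estimated at constant scheduling values. This requires coherent state bases. We prove that such bases exist once a few states are added, and we determine how many are needed.

Consider a quadratically stable discrete-time plant of any order, with $n_u$ inputs, $n_y$ outputs and Lipschitz dependence on a $d$-dimensional scheduling set. Suppose that local models of order at most $r$ are given on a grid of mesh $h$, with exponentially weighted impulse-response error at most $\varepsilon$. They then have realizations with
$$N_*=\min\{r+d,\ rn_u,\ rn_y\}$$
states whose interpolation is quadratically stable and has output error $O(\varepsilon+h+\delta)$ for scheduling increments at most $\delta$. The constant does not depend on Hankel singular values, so the local models may lose order or contain spurious poles.

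The number $N_*$ is optimal in the worst case over plants and $d$-dimensional scheduling sets. With fewer states and static dependence on the scheduling, the error stays bounded away from zero, even for exact data and arbitrarily slow scheduling. On a box, the threshold for convergence is $r+d-1$ when $r\ge d-1$ and $n_u,n_y\ge2$.

## 1. INTRODUCTION

An LPV model can be identified from one experiment in which the scheduling signal moves, or from several experiments in which it is held constant (Tóth, 2010). The second, local, approach yields one linear time-invariant (LTI) model per operating point, each in an arbitrary state basis. These bases have to be made coherent before the matrices are interpolated. Proposed methods use balancing (Lovera and Mercère, 2007), structured forms (De Caigny et al., 2011) or alignment of projection bases (Panzer et al., 2010; Amsallem and Farhat, 2011). Zhang (2018) avoids the choice by combining all local models into a large one and reducing it. Without structural assumptions, local models do not determine the bases of the plant itself (Zhang and Ljung, 2017), and even the meaning of coherence requires care (Zhang et al., 2020).

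Alkhoury, Petreczky and Mercère (2017) bounded the output difference of two stable LPV models whose frozen models are minimal and have identical transfer functions. Their bound contains the size and the variation of the similarity transformation between the frozen models. It therefore evaluates a given choice of bases, and does not say whether a good choice can be made from the data. They leave open both the search for coherent bases and the case of inexact frozen models.

We address these two questions together, for stable plants with Lipschitz dependence on a $d$-dimensional scheduling set and local models of order at most $r$. We show that

1. with $N_*=\min\{r+d,rn_u,rn_y\}$ states, bases can be chosen from the local data so that the global error is linear in the local estimation error, the mesh and the scheduling speed, uniformly in the conditioning of the local models;
2. for some such plants and scheduling sets, no model with fewer states and static dependence on the scheduling is accurate, however it is obtained.

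The order of the plant plays no role, so the first statement is also a model reduction theorem.

The topological background is classical. Minimal systems of a fixed order carry a state bundle, and its nontriviality excludes continuous canonical forms in the multivariable case (Hazewinkel, 1977; Byrnes and Duncan, 1982). A rank-$r$ real bundle over a $d$-dimensional complex embeds in a trivial bundle of rank $r+d$ (Husemoller, 1994). Robert and Tikuisis (2011) prove the corresponding embedding theorem for complex fields of Hilbert spaces whose dimension varies. These results give continuity without a modulus, whereas an error bound needs estimates that survive when singular values approach zero. Our main technical result, Theorem 1, provides Lipschitz estimates of this kind in dimension $r+d$. Realizations that remain stable under switching are also known (Hespanha and Morse, 2002), but stability alone does not bound the interpolation error.

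**Outline of the paper.** Section 2 describes the plants and the data. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Vector norms are Euclidean, matrix norms are induced, and $\|u\|_\infty=\sup_t\|u(t)\|$. Throughout, we fix $0<\alpha<\beta<1$ and put $\rho=\sqrt\beta$. The integers $r,d,n_u,n_y$ are positive.

**Definition 1 (Scheduling set).** A compact set $\mathbb P\subset\mathbb R^{n_p}$ has *dimension at most $d$*, with constant $c_0$, if the following holds for all $0<s\le R$. A subset of $\mathbb P$ that lies in a closed ball of radius $R$ and has pairwise distances at least $s$ contains at most $c_0(R/s)^d$ points.

This holds for every compact subset of $\mathbb R^d$, with $c_0=3^d$. It also holds for compact smooth $d$-manifolds, possibly with corners, such as the torus described by $d$ angles.

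**Definition 2 (LPV models and admissible plants).** An LPV model $\Sigma=(A(\cdot),B(\cdot),C(\cdot))$ is given by
$$x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t),\qquad x(0)=0, \tag{1}$$
with real matrices, $p(t)\in\mathbb P$, $u(t)\in\mathbb R^{n_u}$ and $y(t)\in\mathbb R^{n_y}$. We write $y=Y_\Sigma(u,p)$. For $L>0$, the model is an *$L$-admissible plant* if $A,B,C$ are $L$-Lipschitz and
$$\|A(\mathbf p)\|\le\alpha,\qquad \|B(\mathbf p)\|\le1,\qquad\|C(\mathbf p)\|\le1\qquad(\mathbf p\in\mathbb P).$$
Its frozen transfer function is $G_\Sigma(\mathbf p)=C(\mathbf p)(zI-A(\mathbf p))^{-1}B(\mathbf p)$.

Every quadratically stable model with Lipschitz matrices is admissible, for some $\alpha$ and $L$, after a constant change of basis and a scaling of input and output. No minimality is assumed.

For a transfer function $G=\sum_{k\ge0}g_kz^{-k-1}$, set
$$\|G\|_\beta=\sup_{k\ge0}\beta^{-k}\|g_k\|.$$

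**Definition 3 (Local data).** Local data for $\Sigma$ of *order* $r$, *accuracy* $\varepsilon\ge0$ and *mesh* $h$ consist of:

- a finite set $\mathbb V\subset\mathbb P$ of operating points;
- strictly proper transfer functions $G_v$, $v\in\mathbb V$, of McMillan degree at most $r$, with $\|G_v-G_\Sigma(v)\|_\beta\le\varepsilon$;
- continuous weights $\lambda_v\ge0$ on $\mathbb P$, with $\sum_v\lambda_v=1$, $\lambda_v(v)=1$, and $\lambda_v(\mathbf p)=0$ for $\|\mathbf p-v\|>h$.

**Definition 4 (Interpolated model).** Choose an $N$-state realization $(A_v,B_v,C_v)$ of each $G_v$. The *interpolated model* $\hat\Sigma$ of order $N$ is
$$(\hat A,\hat B,\hat C)(\mathbf p)=\sum_{v\in\mathbb V}\lambda_v(\mathbf p)\,(A_v,B_v,C_v).$$

Piecewise linear and multilinear interpolation are both included. The model $\hat\Sigma$ reproduces each local model exactly at its operating point.

**Remark 1.** If the local $H_\infty$ errors are at most $\varepsilon_0$ and $\|G_v\|_\alpha\le M$, then the accuracy condition holds with $\beta=\alpha^\theta$ and $\varepsilon=\varepsilon_0^{1-\theta}(1+M)^\theta$, for any $\theta\in(0,1)$.

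We measure the recent motion of a scheduling signal by
$$\operatorname{var}_t(p)=\sum_{j=0}^{t-1}\rho^j\,\|p(t-j)-p(t-j-1)\|.$$
A signal is *$\delta$-slow* if all its increments have norm at most $\delta$. In that case $\operatorname{var}_t(p)\le\delta/(1-\rho)$.

The problem is to find the least $N$ for which the realizations can always be chosen so that $Y_{\hat\Sigma}$ approximates $Y_\Sigma$.

## 3. MAIN RESULTS

### 3.1 Preliminaries

We define coherence by the effect of switching on the impulse response.

**Definition 5 (Coherent realizations).** Realizations $(A_v,B_v,C_v)$ of a common order are *$(\omega_0,\omega_1)$-coherent* if $\|A_v\|\le\rho$ and, for all $k\ge0$ and $v_0,\dots,v_{k+1}\in\mathbb V$,
$$\big\|C_{v_{k+1}}A_{v_k}\cdots A_{v_1}B_{v_0}-C_{v_{k+1}}A_{v_{k+1}}^kB_{v_{k+1}}\big\|\le\rho^k\sum_{i=0}^k\big(\omega_0+\omega_1\|v_{i+1}-v_i\|\big). \tag{2}$$

Neighboring matrices need not be close. For instance, the scalar realizations $(a_v,\varepsilon,1)$ are $(2\varepsilon,0)$-coherent for arbitrary poles $|a_v|\le\beta$. Such poles arise when a local model fits noise.

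**Lemma 1.** If the realizations of local data for an $L$-admissible plant are $(\omega_0,\omega_1)$-coherent, then for all $p$, all bounded $u$ and all $t$,
$$\|Y_\Sigma(u,p)(t)-Y_{\hat\Sigma}(u,p)(t)\|\le c\,\big[\varepsilon+\omega_0+(L+\omega_1)(h+\operatorname{var}_t(p))\big]\|u\|_\infty,$$
where $c$ depends only on $\alpha,\beta$.

To obtain coherent realizations we use the weighted Hankel operator
$$H(G)=\big[\rho^{-i-j}g_{i+j}\big]_{i,j\ge0}:\ \ell^2(\mathbb R^{n_u})\to\ell^2(\mathbb R^{n_y}).$$
Its rank is the McMillan degree of $G$. Its $(i,j)$ block has norm at most $\rho^{i+j}\|G\|_\beta$, so
$$\|H(G)\|\le\|G\|_\beta/(1-\beta). \tag{3}$$
An *$N$-factor* of an operator $H$ is an operator $F$ with values in $\mathbb R^N$ such that $F^\top F=H^\top H$. We denote by $J_k$ the inclusion of a vector as the $k$-th term of a sequence.

**Lemma 2.** Each $N$-factor $F_v$ of $H(G_v)$ determines an $N$-state realization of $G_v$. These realizations are $(\omega_0,\omega_1)$-coherent if
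$$\|(F_v-F_w)J_k\|\le\omega_0+\omega_1\|v-w\|\qquad\text{for all }v,w,k.$$

It remains to choose the factors. Two operators can always be aligned by an orthogonal Procrustes step.

**Lemma 3.** Let $H,H'$ have rank at most $N$, and let $F$ be an $N$-factor of $H$. Then $H'$ has an $N$-factor $F'$ with $\|F-F'\|\le2\|H-H'\|$.

For a single input, one rule aligns all systems at once. It is the Gram–Schmidt process, which leads to the familiar output-normal Hessenberg form.

**Lemma 4.** Let $n_u=1$. To every $G$ of degree at most $r$ with $\|G\|_\beta<\infty$, one can assign an $r$-factor $F(G)$ of $H(G)$ such that
$$\sup_k\|(F(G)-F(G'))J_k\|\le c\,\|G-G'\|_\beta,$$
where $c$ depends only on $r,\beta$.

In general, pairwise alignments are inconsistent around loops of operating points. The next theorem shows that $d$ additional coordinates remove the inconsistency.

**Theorem 1 (Lipschitz factorization).** Let $\mathbb P$ have dimension at most $d$ with constant $c_0$, and let $X\subset\mathbb P$ be finite. Let $H_v$, $v\in X$, be bounded operators of rank at most $r$ between two real Hilbert spaces, with $\|H_v-H_w\|\le\|v-w\|$. Then there are $(r+d)$-factors $F_v$ of $H_v$ such that
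$$\|F_v-F_w\|\le c\,r^{\kappa}\|v-w\|\qquad(v,w\in X).$$
Here $\kappa$ depends only on $d$, and $c$ only on $d,c_0$.

The ranks may vary with $v$, and the nonzero singular values may be arbitrarily small. The four lemmas are proved in Appendices A.1–A.4, and the theorem in Appendix A.5.

### 3.2 General error bound

Recall that $N_*=\min\{r+d,rn_u,rn_y\}$.

**Theorem 2 (Error of the local approach).** Let $\mathbb P$ have dimension at most $d$ with constant $c_0$. Consider local data of order $r$, accuracy $\varepsilon$ and mesh $h$ for an $L$-admissible plant $\Sigma$. There is an interpolated model $\hat\Sigma$ of order $N_*$, with $\|\hat A(\mathbf p)\|\le\rho$ on $\mathbb P$, such that
$$\|Y_\Sigma(u,p)(t)-Y_{\hat\Sigma}(u,p)(t)\|\le K\big(\varepsilon+Lh+L\operatorname{var}_t(p)\big)\|u\|_\infty \tag{4}$$
for all scheduling signals $p$, all bounded inputs $u$ and all $t$. The constant $K$ depends only on $\alpha,\beta,r,d,c_0$.

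The same conclusion holds with order $r+d$ and $K\le c\,r^\kappa$, where $\kappa$ depends only on $d$ and $c$ only on $\alpha,\beta,d,c_0$.

See Appendix A.6. The construction uses the local models and the constants in the hypotheses, and no other information about the plant. The constant $K$ is independent of the order of the plant, the number of operating points and all Hankel singular values.

The order cannot be lowered, even if one gives up interpolation, stability and continuity.

**Theorem 3 (Optimality of the order).** For all $r,d,n_u,n_y$ there are a scheduling set of dimension at most $d$, an admissible plant $\Sigma$ whose frozen transfer functions all have degree $r$, and a number $\eta>0$ with the following property. Let $\hat\Sigma$ be any model of the form (1) with fewer than $N_*$ states and arbitrary matrix functions. Then for every $\delta>0$ there are a $\delta$-slow signal $p$, an input with $\|u\|_\infty\le1$ and a time $t$ such that
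$$\|Y_\Sigma(u,p)(t)-Y_{\hat\Sigma}(u,p)(t)\|>\eta.$$
If $r\ge d$ and $n_u,n_y\ge2$, the scheduling set can be taken to be a $d$-torus.

See Appendix A.7. This plant has exact local data of order $r$ on every grid, so better experiments do not remove the obstruction.

### 3.3 Special cases

In two common situations no extra state is needed.

**Theorem 4 (Intervals and single channels).** Consider local data of order $r$ for an $L$-admissible plant. An interpolated model of order $r$ with $\|\hat A\|\le\rho$ satisfies (4) in each of the following cases.

1. The set $\mathbb P$ is an interval. Here $K$ depends only on $\alpha,\beta$.
2. The plant has one input or one output, and $\mathbb P$ is any compact set. Here $K$ depends only on $\alpha,\beta,r$, and each local model is realized independently of the others.

This is proved together with Theorem 2. On a box of any dimension, one of the $r+d$ states can be saved if only convergence is required.

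**Theorem 5 (Boxes).** Let $\mathbb P\subset\mathbb R^d$ be a box with nonempty interior, and fix $L,r,n_u,n_y$.

1. For every $\eta>0$ there is $\delta>0$ with the following property. All local data of order $r$ for an $L$-admissible plant, with $\varepsilon,h\le\delta$, have an interpolated model of order $r+d-1$ with $\|\hat A\|\le\rho$ whose output error is at most $\eta\|u\|_\infty$ for all $\delta$-slow signals.
2. If $n_u,n_y\ge2$, there is an $L$-admissible plant on $\mathbb P$, with frozen degrees at most $r$, for which the conclusion of Theorem 3 holds with $r+\min\{r,d-1\}$ in place of $N_*$.

In particular, for $n_u,n_y\ge2$ and $r\ge d-1$, the least order that guarantees convergence on a box is $r+d-1$.

See Appendix A.8. Part 1 gives no rate.

### 3.4 Discussion: trade-offs

**The three error terms.** No method based on local data avoids any of the terms in (4). On an interval, the scalar plants
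$$y(t)=f(p(t))u(t-1)\qquad\text{and}\qquad y(t)=f(p(t-1))u(t-1)$$
have the same frozen models, and their outputs can differ by $L\delta$. The data also cannot detect a change of $f$ by $\varepsilon$, or by a bump of height $Lh/2$ between grid points at distance $h$.

**Speed and dwell time.** While $p$ is constant, $\operatorname{var}_t(p)$ decays geometrically. Thus (4) covers both regimes considered by Alkhoury et al. (2017), slow signals and piecewise constant signals with long dwell times.

**Extra states and the size of the constant.** In Theorem 2 the constant for order $r+d$ grows at most polynomially in $r$. Some polynomial growth is unavoidable in general.

**Proposition 1.** Let $\mathbb P$ be the unit sphere $S^4$, let $r$ be a multiple of $4$, and let $n_u=n_y=2r$. There is an $L$-admissible plant with frozen degree $r$ that has the following property. If, for every $h>0$, some continuous model with $r+k$ states satisfies (4) with $\varepsilon=0$ and a fixed $K\ge1$, then $kK^4\ge cr$. Here $L$ and $c>0$ are absolute constants.

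See Appendix A.9.

## 4. ILLUSTRATIVE EXAMPLE

Let the scheduling variable be an angle $\theta$, so that $\mathbb P$ is a circle. Let $e:\mathbb R\to\mathbb R^m$, $m\ge2$, be a smooth curve of unit vectors with $e(\theta+2\pi)=-e(\theta)$. The plant
$$y(t)=e(\theta(t))\,e(\theta(t))^\top u(t-1)$$
is well defined on the circle. Its frozen models all have order one and Hankel singular value one. Here $r=d=1$ and $N_*=2$.

Take a fine grid $\theta_0<\dots<\theta_n=\theta_0+2\pi$. Any one-state realization at $\theta_i$ has $B_i=b_ie(\theta_i)^\top$ with $b_i\ne0$. The endpoints are the same operating point, so $b_n=-b_0$, and $b_ib_{i+1}<0$ for some $i$. The numbers $B_ie(\theta_i)$ and $B_{i+1}e(\theta_i)$ then have opposite signs. At some angle between $\theta_i$ and $\theta_{i+1}$, the interpolated model therefore has zero response to the input $e(\theta_i)$, while the plant's response has norm close to one. Refining the grid does not help.

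With two states, put
$$f(\theta)=\begin{bmatrix}\cos(\theta/2)\\ \sin(\theta/2)\end{bmatrix},\qquad A=0,\qquad B(\theta)=f(\theta)e(\theta)^\top,\qquad C(\theta)=B(\theta)^\top.$$
The sign changes of $e$ and $f$ cancel, so these matrices are $2\pi$-periodic. Moreover,
$$C(\theta)B(\theta')=\cos\!\big(\tfrac{\theta-\theta'}2\big)\,e(\theta)e(\theta')^\top=e(\theta)e(\theta)^\top+O(|\theta-\theta'|).$$
These realizations are coherent, and their interpolation has error $O(h+\delta)$.

## 5. CONCLUSIONS

For stable plants with Lipschitz parameter dependence, local models of order $r$ can be made coherent with $\min\{r+d,rn_u,rn_y\}$ states. This number is optimal in the worst case over $d$-dimensional scheduling sets. The resulting global error bound allows inexact and non-minimal local models and contains no basis-dependent quantity.

Two quantitative questions remain open. We have not determined the best power of $r$ in the constant. We also do not know whether, on a box of dimension $d\ge2$, the linear rate (4) always holds with $r+d-1$ states.

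## Appendix A. PROOFS

### A.1 Proof of Lemma 1

Put $c_1=\sup_k\beta^{-k}(2\alpha^k+k\alpha^{k-1})$. Replacing one factor of $CA^kB$ at a time gives
$$\|G_\Sigma(\mathbf p)-G_\Sigma(\mathbf q)\|_\beta\le c_1L\|\mathbf p-\mathbf q\|. \tag{5}$$
Fix $t$. Let $\delta_j=\|p(t-j)-p(t-j-1)\|$, and let $g_k$ be the Markov parameters of $G_\Sigma(p(t))$. For $0\le k<t$, the coefficient of $u(t-k-1)$ in the output of $\Sigma$ is
$$C(p(t))A(p(t-1))\cdots A(p(t-k))B(p(t-k-1)).$$
By the same replacement, it differs from $g_k$ by at most $c_1L\beta^k\sum_{j\le k}\delta_j$.

The corresponding coefficient of $\hat\Sigma$ is a convex combination of products $C_{v_{k+1}}A_{v_k}\cdots A_{v_1}B_{v_0}$ with $\|v_i-p(t-k-1+i)\|\le h$. By (2) and (5), each product differs from $g_k$ by at most
$$\rho^k\sum_{j\le k}(\omega_0+2\omega_1h+\omega_1\delta_j)+\beta^k(\varepsilon+c_1Lh).$$
Sum over $k$, using $\beta\le\rho$ and $\sum_{k\ge j}\rho^k=\rho^j/(1-\rho)$. ∎

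### A.2 Proof of Lemma 2

We use the classical shift realization. Let $T$ be the backward shift on $\ell^2(\mathbb R^{n_y})$ and $H_v=H(G_v)$, so that $TH_vJ_k=H_vJ_{k+1}$. Since $F_v^\top F_v=H_v^\top H_v$, there is a partial isometry $W_v$ with $F_v=W_vH_v$ and $W_v^\top F_v=H_v$. Set
$$A_v=\rho\,W_vTW_v^\top,\qquad B_v=F_vJ_0,\qquad C_v=J_0^\top W_v^\top.$$
Then $\|A_v\|\le\rho$, $\|C_v\|\le1$ and $A_vF_vJ_k=\rho F_vJ_{k+1}$. Hence $A_v^kB_v=\rho^kF_vJ_k$, and $C_vA_v^kB_v$ is the $k$-th Markov parameter of $G_v$.

Let $D_i=A_{v_i}\cdots A_{v_1}B_{v_0}-\rho^iF_{v_{i+1}}J_i$. Then $D_0=(F_{v_0}-F_{v_1})J_0$ and
$$D_i=A_{v_i}D_{i-1}+\rho^i(F_{v_i}-F_{v_{i+1}})J_i.$$
It follows that $\|D_k\|\le\rho^k\sum_{i\le k}\|(F_{v_i}-F_{v_{i+1}})J_i\|$. The left side of (2) equals $\|C_{v_{k+1}}D_k\|$. ∎

### A.3 Proof of Lemma 3

Enlarging the target space if necessary, choose $N$-dimensional subspaces $E\supset\operatorname{ran}H$ and $E'\supset\operatorname{ran}H'$. Write $F=WH$ with $W:E\to\mathbb R^N$ an isometry. Let $\Pi$ be the orthogonal projection onto $E$. Take a polar decomposition $\Pi|_{E'}=UQ$, with $U:E'\to E$ an isometry and $0\le Q\le I$.

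Since $(I-Q)^2\le I-Q^2$, we have $\|U\xi-\Pi\xi\|\le\|(I-\Pi)\xi\|$ for $\xi\in E'$. Therefore
$$\|UH'-H\|\le\|(I-\Pi)(H'-H)\|+\|\Pi(H'-H)\|\le2\|H'-H\|.$$
Take $F'=WUH'$. ∎

### A.4 Proof of Lemma 4

The columns of $H(G)$ are $h_j=T^jh_0$, where $T$ is the backward shift. If $G$ has degree $r'\le r$, then $h_0,\dots,h_{r'-1}$ form a basis of the range. Let $P_i$ be the orthogonal projection onto $\{h_0,\dots,h_{i-1}\}^\perp$. For $0\le i<r$, put $q_i=P_ih_i/\|P_ih_i\|$, or $q_i=0$ if $P_ih_i=0$. The matrix with entries $F_{ij}=\langle q_i,h_j\rangle$ is an $r$-factor of $H(G)$.

We first show that a small pivot makes all later residuals small:
$$\|P_ih_j\|\le\binom ji\|P_ih_i\|. \tag{6}$$
Only the case $i<r'$, $j\ge i$ needs proof. Write $P_ih_i=\pi(T)h_0$ with $\pi$ monic of degree $i$. If $\pi=(z-\theta)\tilde\pi$, then $\xi=\tilde\pi(T)h_0$ is nonzero and orthogonal to $(T-\theta)\xi$ in the complexified space. Thus $\theta=\langle T\xi,\xi\rangle/\|\xi\|^2$, so every root of $\pi$ has modulus at most one. The quotient $\psi$ of $z^j$ by $\pi$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $z$ and the roots of $\pi$. Hence $\|\psi(T)\|\le\binom ji$. Since $P_ih_j=P_i\psi(T)P_ih_i$, (6) follows.

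Now compare $G$ with $G'$, and put $\Delta_i=\max_{j<2r}\|P_ih_j-P_i'h_j'\|$. We have $\|P_ih_i\|\,\|q_i-q_i'\|\le2\Delta_i$, also when one of the pivots vanishes. Use (6), together with $F_{ij}=\langle q_i,P_ih_j\rangle$ and $P_{i+1}h_j=P_ih_j-F_{ij}q_i$. For $j<2r$ this gives
$$|F_{ij}-F'_{ij}|\le(2\cdot4^r+1)\Delta_i,\qquad\Delta_{i+1}\le(4\cdot4^r+2)\Delta_i.$$
By (3), $\Delta_0\le\|G-G'\|_\beta/(1-\beta)$. This proves the estimate for the first $2r$ columns.

The poles of $G$ and $G'$ have modulus at most $\beta$. Hence the sequence $k\mapsto(F-F')J_k$ satisfies a scalar linear recursion of order $2r$ whose characteristic roots have modulus at most $\beta/\rho=\rho$. The companion matrices of these recursions form a compact set with spectral radii at most $\rho<1$. By Cauchy's formula on the unit circle, their powers are bounded in terms of $r$ and $\rho$. The estimate therefore extends to all columns. ∎

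### A.5 Proof of Theorem 1

Put $N=r+d$. We write $f\lesssim g$ for $f\le cr^\kappa g$, with $c,\kappa$ as in the statement. Since $X$ is finite, we may assume that the target space $\mathcal Y$ of the $H_v$ is finite-dimensional. The symbol $\operatorname{Lip}$ denotes the Lipschitz constant in $v$.

Let $S_v=(H_vH_v^\top)^{1/2}$. For $t>0$, let $E_v(t)$ be the span of the eigenvectors of $S_v$ with eigenvalue at least $t$. We embed these subspaces in $\mathbb R^N$ for smaller and smaller $t$. A direction with singular value $\sigma$ is allowed to move at a rate of order $1/\sigma$, and is left unchanged at much finer scales. The use of the local lemma at each scale follows a pattern known from metric embeddings (Naor and Neiman, 2012).

**Step one: two perturbation estimates.** Write $|Z|=(Z^\top Z)^{1/2}$. We use two known inequalities for the Frobenius norm. The first is $\||Z|-|Z'|\|_F\le\sqrt2\|Z-Z'\|_F$ (Araki and Yamagami, 1981). The second is $\|f(S)-f(S')\|_F\le\operatorname{Lip}(f)\|S-S'\|_F$ for symmetric $S,S'$, which follows by expanding in their two eigenbases.

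Define $\chi_v^t=f(S_v/t)$, where $f(\sigma)=\min\{1,\max\{0,\sigma-1\}\}$. Then $0\le\chi_v^t\le I$, and
$$\operatorname{ran}\chi_v^t\subset E_v(t),\qquad\chi_v^t=I\ \text{on }E_v(2t),\qquad\operatorname{Lip}(\chi^t)\le2\sqrt r/t. \tag{7}$$

Next, let $\varphi,\varphi'$ be positive semidefinite of rank at most $r$. Let $Z=M\varphi=U|Z|$ and $Z'=M'\varphi'=U'|Z'|$ be polar decompositions. Suppose that $\|M\xi\|\ge\eta\|\xi\|$ on $\operatorname{ran}\varphi$, with $\eta>0$. Then $U$ is isometric on $\operatorname{ran}\varphi$, and
$$\|U\varphi-U'\varphi'\|\le\|\varphi-\varphi'\|+3\sqrt r\,\eta^{-1}\|Z-Z'\|. \tag{8}$$
Indeed, $\eta^2\varphi^2\le|Z|^2$ gives $\|(U-U')\varphi\|\le\eta^{-1}\|(U-U')|Z|\|$, and
$$(U-U')|Z|=Z-Z'+U'(|Z'|-|Z|).$$

**Step two: passing to the next scale.**

*Claim.* There is $\Gamma$ with $2\le\Gamma\lesssim1$ such that the following holds. Let $0<s\le\ell$, and let $W_v:\mathcal Y\to\mathbb R^N$ be contractions, isometric on $E_v(\ell)$, with $\operatorname{Lip}(W)\le1/s$. Then there are contractions $W_v':\mathcal Y\to\mathbb R^N$ that are isometric on $E_v(s)$, agree with $W_v$ on $E_v(2\ell)$, and satisfy $\operatorname{Lip}(W')\le\Gamma/s$.

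*(a) A random perturbation.* Let $\mathcal N$ be a maximal $(s/8)$-separated subset of $X$. For $a\in\mathcal N$, put
$$\theta_a(v)=\max\{0,\ 2-8\|v-a\|/s\}.$$
At most $m=c_02^d$ of these weights are nonzero at any point. Let $\Pi_a$ be the orthogonal projection onto $\operatorname{ran}H_a$. Let $\Xi_a:\mathcal Y\to\mathbb R^N$ be independent matrices with independent centered Gaussian entries of variance $\tau^2$. Define
$$R_v=\sum_a\theta_a(v)\,\Xi_a\Pi_a,\qquad\Lambda_v=I-W_v\chi_v^\ell W_v^\top,\qquad M_v=W_v+\Lambda_vR_v(I-\chi_v^\ell).$$
Suppose that
$$\|\Xi_a\Pi_a\|\le1/(4m)\qquad\text{for all }a. \tag{9}$$
Then $\|R_v\|\le1/2$, $\operatorname{Lip}(R)\le4/s$ and $\|M_v\|\le3/2$. By (7), there is a deterministic $D$ with $1\le D\lesssim1$ such that (9) implies
$$\operatorname{Lip}(M)+\tfrac32\operatorname{Lip}(\chi^{s/4})\le D/s. \tag{10}$$

*(b) The estimate at one point.* Let $0<\eta\le1/64$. Let $\mathcal E_v$ be the event that $\|R_v\|\le1/2$ and the least singular value of $M_v$ on $E=E_v(s/4)$ is less than $2\eta$. We show that
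$$\Pr(\mathcal E_v)\lesssim(\eta/\tau)^{d+1}. \tag{11}$$

Drop the index $v$. Split $E=E_1\oplus E_2$ orthogonally with $E_1=E_v(\ell)$, and split $\mathbb R^N=WE_1\oplus(WE_1)^\perp$. The operators $I-\chi^\ell$ and $\Lambda$ are block diagonal in these splittings, and each is the identity on the second summand. So each block $M_{ij}$ of $M|_E$ depends only on the block $R_{ij}$, and $M_{22}=W_{22}+R_{22}$.

When $\|R\|\le1/2$, we have $\|M_{11}^{-1}\|\le2$. Let $Q=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Block elimination writes $M|_E$ as $\operatorname{diag}(M_{11},Q)$ multiplied by two triangular factors whose inverses have norm at most $4$. Thus
$$\sigma_{\min}(M|_E)\ge\tfrac1{16}\min\{\tfrac12,\ \sigma_{\min}(Q)\}.$$
The event $\mathcal E_v$ is therefore empty if $E_2=0$, and otherwise it implies $\sigma_{\min}(Q)<32\eta$.

Choose $a\in\mathcal N$ with $\|v-a\|\le s/8$, so that $\theta_a(v)\ge1$. A unit vector $\xi\in E$ equals $H_vu$ for some $u$ with $\|u\|\le4/s$. It lies within $1/2$ of $H_au$, so $\|\Pi_a\xi\|^2\ge3/4$. The rows of $R|_E$ are thus independent, identically distributed Gaussian vectors with covariance at least $\frac34\tau^2I$. In distribution, $R|_E=R'+R''$, where $R'$ has independent centered Gaussian entries of variance $\tau^2/2$ and $R''$ is independent of $R'$. Condition on $R''$ and on the blocks of $R'$ other than $R'_{22}$. Whenever $M_{11}$ is invertible, $Q$ is then a fixed matrix plus $R'_{22}$.

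Since $\dim E\le r$, the matrix $Q$ has at least $d$ more rows than columns. Given the other columns, the distance of one column from their span is the norm of a shifted Gaussian vector in dimension at least $d+1$. It is less than $t$ with probability $\lesssim(t/\tau)^{d+1}$. If $\sigma_{\min}(Q)<32\eta$, one of these at most $r$ distances is less than $32\sqrt r\,\eta$. This proves (11).

*(c) The estimate at all points.* Put $\zeta=\eta/(3D)$. For $a\in\mathcal N$, choose a maximal $\zeta s$-separated subset $\mathcal N_a$ of $\{v\in X:\|v-a\|\le s/8\}$. Then $|\mathcal N_a|\lesssim\eta^{-d}$. Let $\mathcal B_a$ be the event that $\|\Xi_a\Pi_a\|>1/(4m)$ or that $\mathcal E_w$ occurs for some $w\in\mathcal N_a$. By Markov's inequality and (11),
$$\Pr(\mathcal B_a)\lesssim\tau^2+\eta\,\tau^{-d-1}.$$
This is where $N=r+d$ is used: the exponent $d+1$ in (11) exceeds the covering exponent $d$. Choose first $\tau$ and then $\eta$, with $\tau^{-1},\eta^{-1}\lesssim1$, so that $\Pr(\mathcal B_a)\le1/(\mathrm e\,c_06^d)$.

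The event $\mathcal B_a$ involves only the $\Xi_b$ with $\|a-b\|<3s/8$. It therefore shares variables with at most $c_06^d$ of the events, itself included. The Lovász local lemma (Alon and Spencer, 2008) states that finitely many events can be avoided simultaneously if each has probability at most $1/(\mathrm e\,n)$ and is mutually independent of all but at most $n-1$ of the others. Fix an outcome that avoids every $\mathcal B_a$. In particular, (9) holds.

Let $v\in X$, and let $\xi\in E_v(s/2)$ be a unit vector. Choose $w\in\bigcup_a\mathcal N_a$ with $\|v-w\|\le\zeta s$, and put $\xi'=\chi_w^{s/4}\xi\in E_w(s/4)$. Since $\chi_v^{s/4}\xi=\xi$, (10) bounds both $\|\xi-\xi'\|$ and $\|M_v\xi-M_w\xi'\|$ by $\eta/3$. Hence
$$\|M_v\xi\|\ge2\eta(1-\eta/3)-\eta/3\ge\eta. \tag{12}$$

*(d) Orthonormalization.* Let $Z_v=M_v\chi_v^{s/2}=U_v|Z_v|$, and put $W_v'=U_v\chi_v^{s/2}$. By (7), (8), (10) and (12), the $W'_v$ are contractions, isometric on $E_v(s)$, with $\operatorname{Lip}(W')\lesssim1/s$.

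Finally, let $\xi\in E_v(2\ell)$. Since $W_v$ is a contraction that preserves the norm of $\xi$, we have $W_v^\top W_v\xi=\xi$, and so $\Lambda_vW_v\xi=0$. It follows that $Z_v\xi=W_v\xi$ and $Z_v^\top W_v\xi=\xi$. Thus $|Z_v|\xi=\xi$ and $W_v'\xi=W_v\xi$. The claim is proved.

**Step three: iteration.** Take $\ell_0>\max_v\|H_v\|$, and put $\ell_j=\ell_0\Gamma^{-j}$ and $W^0=0$. Apply the claim repeatedly with $(\ell,s)=(\ell_j,\ell_{j+1})$. This gives contractions $W_v^j$, isometric on $E_v(\ell_j)$, with $\operatorname{Lip}(W^j)\le\Gamma/\ell_j$.

Stop at an index $J$ such that every nonzero singular value of every $H_v$ is at least $4\ell_J$, and put $W=W^J$. Then $F_v=W_vH_v$ is an $N$-factor of $H_v$, and $W_v=W_v^j$ on $E_v(2\ell_j)$ for all $j\le J$.

Let $\xi$ be a unit eigenvector of $S_v$ with eigenvalue $\sigma>0$. Choose $j\le J$ with $4\ell_j\le\sigma<4\Gamma\ell_j$, and write $\chi=\chi^{2\ell_j}$. Since $\chi_v\xi=\xi$ and $(W_w^j-W_w)\chi_w=0$,
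$$(W_v-W_w)\xi=(W_v^j-W_w^j)\xi+(W_w^j-W_w)(\chi_v-\chi_w)\xi.$$
Hence $\sigma\|(W_v-W_w)\xi\|\le4\Gamma(\Gamma+2\sqrt r)\|v-w\|$. Summing over an eigenbasis of $\operatorname{ran}H_v$, which has at most $r$ elements, gives
$$\|F_v-F_w\|\le\|(W_v-W_w)H_v\|+\|H_v-H_w\|\lesssim\|v-w\|.\qquad∎$$

### A.6 Proof of Theorems 2 and 4

By (5), the local models satisfy
$$\|G_v-G_w\|_\beta\le2\varepsilon+c_1L\|v-w\|. \tag{13}$$
By Lemma 1, it suffices to find $(K'\varepsilon,K'L)$-coherent realizations, where $K'$ has the dependence claimed for $K$. The bound $\|\hat A\|\le\rho$ then follows by convexity.

*Order $r+d$.* Let $X$ be a maximal $(\varepsilon/L)$-separated subset of $\mathbb V$, with $X=\mathbb V$ if $\varepsilon=0$. By (3) and (13), the map $v\mapsto H(G_v)$ is $c_2L$-Lipschitz on $X$, where $c_2=(2+c_1)/(1-\beta)$. Apply Theorem 1 after rescaling. For each remaining $v$, choose $v'\in X$ within distance $\varepsilon/L$, and use Lemma 3 to obtain a factor with $\|F_v-F_{v'}\|\le2c_2\varepsilon$. Then
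$$\|F_v-F_w\|\le c\,r^\kappa(\varepsilon+L\|v-w\|)\qquad(v,w\in\mathbb V),$$
and Lemma 2 applies.

*An interval.* Use the same set $X$, listed in increasing order. Start with any $r$-factor at its first point, and apply Lemma 3 to consecutive points. Distances add along the interval, so the factors are $2c_2L$-Lipschitz on $X$. Treat the remaining points as above. This proves Theorem 4(1).

*Order $rn_u$.* Each column of $G_v$ has degree at most $r$ and satisfies (13). Realize each column by Lemmas 4 and 2, and add the outputs of these $n_u$ systems. Inequality (2) holds column by column, hence for the whole system with an additional factor $\sqrt{n_u}$. If $N_*=rn_u$, then $n_u\le d+1$, so the constant has the required dependence.

*Order $rn_y$.* Apply the previous construction to $G_v^\top$ and transpose the realizations. Reversing the sequence $v_0,\dots,v_{k+1}$ gives (2) with the Markov parameter at $v_0$ in place of the one at $v_{k+1}$. By (13), these two differ by at most $\beta^k\sum_i(2\varepsilon+c_1L\|v_{i+1}-v_i\|)$.

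This proves Theorem 2. The last two constructions with $n_u=1$ or $n_y=1$ give Theorem 4(2). ∎

### A.7 Proof of Theorem 3

Let $\mu=\min\{n_u,n_y\}$ and $k=\min\{d,r(\mu-1)\}$, so that $N_*=r+k$. We use only $\mu$ inputs and $\mu$ outputs. Write $k=d_1+\dots+d_r$ with $0\le d_l\le\mu-1$. Represent $\mathbb{RP}^{d_l}$ as the set of orthogonal projections $\Pi_l$ of $\mathbb R^\mu$ onto lines in $\mathbb R^{d_l+1}$, and let
$$\mathbb P=\mathbb{RP}^{d_1}\times\dots\times\mathbb{RP}^{d_r}\times[0,1]^{d-k}.$$
If $r\ge d$ and $\mu\ge2$, we can take all $d_l\le1$, which gives a $d$-torus.

Choose distinct $a_1,\dots,a_r\in(0,\alpha]$ and consider the admissible plant
$$A=\operatorname{diag}(a_1I_\mu,\dots,a_rI_\mu),\qquad B=r^{-1/2}[I_\mu\ \cdots\ I_\mu]^\top,\qquad C(\mathbf p)=r^{-1/2}[\Pi_1\ \cdots\ \Pi_r].$$
Its frozen transfer function $r^{-1}\sum_l\Pi_l/(z-a_l)$ has degree $r$. With $\nu_l=(1,a_l,\dots,a_l^{r-1})^\top$, its finite Hankel matrix is
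$$\mathcal H(\mathbf p)=[g_{i+j}]_{0\le i,j<r}=r^{-1}\sum_l\nu_l\nu_l^\top\otimes\Pi_l.$$
The $\nu_l$ are linearly independent. Hence the ranges $E_{\mathbf p}$ of $\mathcal H(\mathbf p)$ form a bundle $E$ isomorphic to the sum of the $r$ tautological line bundles. By compactness, there is $\gamma>0$ with $\|\mathcal H(\mathbf p)\xi\|\ge\gamma\|\xi\|$ for all $\mathbf p$ and all $\xi\in E_{\mathbf p}$. Put $\eta=\gamma/(2\sqrt r)$.

Suppose that an $N$-state model has error at most $\eta\|u\|_\infty$ on all $\delta$-slow signals. Let $\hat{\mathcal O}(\mathbf p)$ and $\hat{\mathcal R}(\mathbf p)$ be its frozen $r$-step observability and reachability matrices. For $\|\mathbf p-\mathbf q\|\le\delta$, use the signal equal to $\mathbf q$ for $t<r$ and to $\mathbf p$ for $t\ge r$. Apply inputs supported on $0,\dots,r-1$, and observe the outputs at times $r,\dots,2r-1$. This gives
$$\|\hat{\mathcal O}(\mathbf p)\hat{\mathcal R}(\mathbf q)-\mathcal H(\mathbf p)\|\le\sqrt r\,\eta=\gamma/2.$$

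Take a finite continuous partition of unity $\psi_i$ subordinate to $\delta$-balls with centers $\mathbf q_i\in\mathbb P$. The matrix $\mathcal R(\mathbf p)=\sum_i\psi_i(\mathbf p)\hat{\mathcal R}(\mathbf q_i)$ is continuous and satisfies $\|\hat{\mathcal O}(\mathbf p)\mathcal R(\mathbf p)-\mathcal H(\mathbf p)\|\le\gamma/2$. It is therefore injective on $E_{\mathbf p}$.

So $E$ embeds in the trivial bundle of rank $N$, with a complement $E'$ of rank $N-r$. By the Whitney product formula (Milnor and Stasheff, 1974), the total Stiefel–Whitney class of $E'$ is
$$\prod_l(1+x_l)^{-1}\ \in\ H^*(\mathbb P;\mathbb Z_2)=\mathbb Z_2[x_1,\dots,x_r]/(x_1^{d_1+1},\dots,x_r^{d_r+1}).$$
Its component of degree $k$ is $\prod_lx_l^{d_l}\ne0$. Stiefel–Whitney classes vanish above the rank, so $N-r\ge k$. ∎

### A.8 Proof of Theorem 5

*Part 1.* Put $N=r+d-1$ and fix $t>0$. We use the notation of Appendix A.5. We first show that, for a norm-continuous family $H_{\mathbf p}$ of rank at most $r$ on the box, the operators $\chi^t_{\mathbf p}H_{\mathbf p}$ have a continuous family of $N$-factors.

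Let $X_1=\{\mathbf p:\sigma_r(H_{\mathbf p})\ge t\}$. Choose a neighborhood of $X_1$ in $\mathbb P$ that is a finite union of closed grid cells and lies in $\{\sigma_r>0\}$. A nonempty finite union of $d$-cells in $\mathbb R^d$ always has a free face, so this neighborhood collapses onto a complex of dimension at most $d-1$. The rank-$r$ bundle $\operatorname{ran}H_{\mathbf p}$ over it therefore embeds in the trivial bundle of rank $N$.

Consider the Banach space of continuous families $M_{\mathbf p}:\mathcal Y\to\mathbb R^N$ on $\mathbb P$. The families that are injective on $\operatorname{ran}H_{\mathbf p}$ for all $\mathbf p\in X_1$ form an open set. It is nonempty, as one sees by multiplying the above embedding by a cutoff function.

If $\mathbf p\notin X_1$, choose $t'\in(\sigma_r(H_{\mathbf p}),t)$ that is not a singular value of $H_{\mathbf p}$. On a small closed ball around $\mathbf p$, the spaces $E_{\mathbf q}(t')\supset E_{\mathbf q}(t)$ form a trivial bundle of some rank $r'\le r-1$. If $r'\ge1$, the rank-deficient $N\times r'$ matrices have codimension $N-r'+1>d$. By general position, injectivity on this bundle is an open and dense condition on $M$. Countably many such balls cover $\mathbb P\setminus X_1$. Baire's theorem now gives an $M$ that is injective on every $E_{\mathbf p}(t)$.

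Let $U_{\mathbf p}$ be the polar factor of $M_{\mathbf p}\chi^t_{\mathbf p}$. By (8), $F_{\mathbf p}=U_{\mathbf p}\chi^t_{\mathbf p}H_{\mathbf p}$ is the required continuous family of factors.

Next we claim that there are $\delta_0>0$ and $\omega_1$ such that all local data with $\varepsilon,h\le\delta_0$ have $(13t,\omega_1)$-coherent realizations of order $N$. Otherwise there are plants $\Sigma_j$ and data $G^j_v$, with $\varepsilon,h\le1/j$, that have no $(13t,j)$-coherent realizations of this order.

The maps $\mathbf p\mapsto H(G_{\Sigma_j}(\mathbf p))$ are uniformly Lipschitz. Their values lie in a compact set of operators, because their blocks have fixed size and decay geometrically. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous family $H_{\mathbf p}$. Each $H_{\mathbf p}$ is a limit of Hankel operators of local models, so it has rank at most $r$.

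Take $F$ as above for this limit. By uniform continuity, $\|F_{\mathbf p}-F_{\mathbf q}\|\le t+b\|\mathbf p-\mathbf q\|$ for some $b$. Since $\|H_v-\chi_v^tH_v\|\le2t$, for large $j$ we have $\|H(G_v^j)-\chi_v^tH_v\|\le3t$ at all operating points. Lemma 3 gives $N$-factors of $H(G_v^j)$ within $6t$ of $F_v$. By Lemma 2, the resulting realizations are $(13t,b)$-coherent, a contradiction once $j\ge b$.

Part 1 follows from Lemma 1, by choosing first $t$ and then $\delta$ small enough.

*Part 2.* Let $k=\min\{r,d-1\}$. The $k$-torus embeds smoothly in $\mathbb R^{k+1}$, hence in the interior of the box. On it, take the plant of Appendix A.7 with $k$ of the $d_l$ equal to one and the others zero. Extend $C$ to the box by composing it with a tubular retraction and multiplying by a smooth cutoff that equals a small positive constant on the torus. The extended plant is $L$-admissible and has frozen degrees at most $r$. The argument of Appendix A.7, restricted to the torus, gives $N\ge r+k$. ∎

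### A.9 Proof of Proposition 1

Here $c$ denotes absolute constants. Let $\Pi(\mathbf p)$ be the direct sum of $r/4$ copies of the orthogonal projection of $\mathbb R^8$ onto the quaternionic Hopf bundle over $S^4$. That bundle has first Pontryagin number $\pm2$. Take the plant $A=0$, $B=I$, $C=\Pi$.

At $t=1$, (4) gives
$$\|\hat C(\mathbf p)\hat B(\mathbf q)-\Pi(\mathbf p)\|\le KL(h+\|\mathbf p-\mathbf q\|).$$
Take $h=\theta/K$ with $\theta$ a small absolute constant. Smooth $\hat B$ and $\hat C$ with a kernel of width $h$, obtaining $B_1$ and $C_1$. Differentiating the kernels gives, in orthonormal tangent directions,
$$\|C_1B_1-\Pi\|\le\tfrac12,\qquad\|(\partial_iC_1)B_1\|+\|C_1\partial_jB_1\|\le cK,\qquad\|\partial_iC_1\,\partial_jB_1\|\le cK^2.$$
Put $B_2=B_1\Pi$ and $C_2=(I-\Pi+\Pi C_1B_1\Pi)^{-1}\Pi C_1$. Then $C_2B_2=\Pi$, and the derivative bounds also hold for $B_2,C_2$.

The idempotent $P=I-B_2C_2$ has rank $k$. Its range is complementary to a copy of $\operatorname{ran}\Pi$, so it has Pontryagin number $\pm r/2$. The connection $P\circ\mathrm d$ on this range has curvature
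$$\Omega=P\,\mathrm dP\wedge\mathrm dP\,P=P\,\mathrm dB_2\,\Pi\wedge\mathrm dC_2\,P.$$
By cyclicity of the trace, the density of $\operatorname{tr}(\Omega\wedge\Omega)$ is a signed sum of boundedly many traces of products of two matrices of the form $\Pi\,\partial_iC_2\,P\,\partial_jB_2$. Each such matrix has rank at most $k$ and norm at most $cK^2$. By the Chern–Weil formula (Milnor and Stasheff, 1974, Appendix C),
$$\frac r2=\frac1{8\pi^2}\left|\int_{S^4}\operatorname{tr}(\Omega\wedge\Omega)\right|\le c\,kK^4.\qquad∎$$
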